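\documentclass[reqno]{amsart}
\usepackage{amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\left\langle #1,\, #2\right\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\st}{\quad\mbox{s.t.}\quad}

\begin{document}

\title[The nuclear norm on subspaces]{The nuclear norm on subspaces, its distance to $\ell_1$, and a coherence barrier for unique recovery}
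\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the nuclear norm on a $k$-dimensional space of matrices, with bounds that do not depend on the size of the matrices. Every such space embeds linearly into $\ell_1$ with distortion $O(\sqrt k/\log k)$, which improves on John's bound, and with distortion $O(k^{1/3})$ if its isometry group is irreducible. On average over any Gaussian measure the loss is $O(k^{1/4})$, and this is sharp.

The same method limits what nuclear norm minimization can recover. Consider any norm obtained by minimizing the nuclear norm over a linear (not affine) lift with $k$ variables. Among unit signals of mutual coherence at most $\tau$, all but $\lceil k/\tau\rceil$ need $\Omega(1/\tau)$ Gaussian measurements, even for approximate recovery. If $k$ is polynomial in $N$, it follows that, up to logarithmic factors, rank-one tensors of fixed order $q$ and side length $N$ need $N^{q/2}$ Gaussian measurements or sampled entries, and $N\times N$ rank-one matrices with $s$-sparse factors need $\min\{s^2,N\}$ Gaussian measurements. The Gaussian bounds are sharp up to logarithmic factors for matrices and for even $q$.
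\end{abstract}

\maketitle

\section{Introduction}

\noindent
Many convex methods for linear inverse problems take the form
\begin{equation}\label{eq:NNM}
\min_{X\in\R^{n\times p}}\|X\|_*\st \cA(X)=b,
\end{equation}
where $\|\cdot\|_*$ is the nuclear norm and $\cA$ is linear. Hoheisel and Paquette \cite{HP} characterized when a given solution of \eqref{eq:NNM} is unique, by showing that line segments in the nuclear norm sphere come from simultaneously polarizable matrices; see also \cite{FNP}. In the present paper we ask which families of signals can be made into unique solutions when one is free to design the formulation.

This freedom is considerable, since the matrix $X$ need not be the signal itself. To recover $x\in\R^d$ from $b=Ax\in\R^m$, one may choose a subspace $\cS\subset\R^{n\times p}$ and a linear surjection $\cP:\cS\to\R^d$, and solve
\begin{equation}\label{eq:Lift}
\min_{X\in\cS}\|X\|_*\st A\cP(X)=b.
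\end{equation}
This instance of \eqref{eq:NNM} covers $\ell_1$ and group norms, nuclear norms of Hankel matrices and of tensor unfoldings, and all sums and infimal convolutions of these; see \cite{MHWG,RBV,TS} for examples.

Two basic models have resisted such designs. An $N\times N$ rank-one matrix with $s$-sparse factors has $O(s)$ degrees of freedom. Yet Oymak et al.\ \cite{OJFEH} showed that combinations of the nuclear norm with sparsity-promoting norms need order $\min\{s^2,N\}$ Gaussian measurements; see also \cite{KSJ}. A rank-one tensor of order $q$ and side length $N$ has $O(qN)$ degrees of freedom. Yet the square unfolding of Mu et al.\ \cite{MHWG} uses order $N^{\lceil q/2\rceil}$ measurements. The lower bounds in these papers are evaluated for given lists of norms, and they leave open whether a better pair $(\cS,\cP)$ closes the gap. Other evidence of hardness concerns the sum-of-squares hierarchy \cite{BM} or low-degree polynomials \cite{KWB}. Lower bounds on the size of arbitrary semidefinite programs were obtained in \cite{LRS} for worst-case combinatorial problems.

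To treat all formulations \eqref{eq:Lift} at once, one needs a geometric property that the nuclear norm has on every subspace. This leads to a question of independent interest: how far from an $\ell_1$-norm can the nuclear norm be on a subspace of dimension $k$? On the full space $\R^{n\times n}$ the answer is of order $\sqrt n=k^{1/4}$, by work of Gordon and Lewis \cite{GL} and Pisier \cite{Pis}. A general subspace may consist of matrices far larger than $k$, and the problem of reducing their size was raised in \cite{NPS,RV}. The only general upper bound we know of is the bound $\sqrt k$ given by John's theorem.

\subsection*{Contributions}
Our results rest on Proposition~\ref{prop:Key}. For any distribution on the nuclear norm ball, it provides a Euclidean norm that dominates the nuclear norm and in which two independent samples have bounded mean absolute inner product.

Our first main contribution concerns the distance to $\ell_1$. Theorem~\ref{th:Worst} improves John's bound to $O(\sqrt k/\log k)$ for every subspace. It gives $O(k^{1/3})$ for subspaces with an irreducible isometry group, and also on the well-conditioned square matrices of an arbitrary subspace. Theorem~\ref{th:Gauss} shows that on Gaussian average the sharp order is $k^{1/4}$, so that in this sense the full matrix space is extremal. We do not determine the worst-case exponent, which remains between $1/4$ and $1/2$.

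Our second main contribution is Theorem~\ref{th:Barrier}, which applies to every formulation \eqref{eq:Lift} with $\dim\cS=k$. It implies that each unit signal recoverable from $m$ Gaussian measurements has inner product $\Omega(1/m)$ with one of $O(km)$ fixed unit vectors (Corollary~\ref{cor:Dict}). Theorem~\ref{th:Entries} is a counterpart for sampled entries of sign vectors. As a consequence (Corollary~\ref{cor:Tensor}), rank-one tensors of fixed order $q$ with $s$-sparse factors need order
\[
\min\left\{\Big(\frac{N}{\log k}\Big)^{q/2},\ \Big(\frac{s}{\log k}\Big)^{q}\right\}
\]
Gaussian measurements. For even $q$, no formulation \eqref{eq:Lift} with polynomially many variables therefore beats the better of the $\ell_1$-norm and the square unfolding by more than logarithmic factors. No complexity-theoretic assumption is used, and $n$ and $p$ are arbitrary. We do need the lift to be linear: the flats of \cite{HP} yield affine lifts for which the conclusion fails (Example~\ref{ex:Flat}).

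\subsection*{Roadmap}
Section~\ref{sec:Prelim} collects standard tools. Section~\ref{sec:Geo} constructs the Euclidean norm and proves the bounds on the distance to $\ell_1$. Section~\ref{sec:Rec} treats recovery. Section~\ref{sec:Final} lists what remains open.

\subsection*{Notation}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean (or Frobenius) inner product and norm, $\|\cdot\|_{op}$ for the operator norm, and $\mathbb B^d$ for the Euclidean unit ball of $\R^d$. The positive semidefinite order is $\preceq$. Expectation and probability are $\E$ and $\Prob$. A standard Gaussian vector or matrix has independent $N(0,1)$ entries. Logarithms are natural.

\section{Preliminaries}\label{sec:Prelim}

\subsection*{Singular values}
For $X\in\R^{n\times p}$ set
\[
|X|_L:=(XX^T)^{1/2},\qquad |X|_R:=(X^TX)^{1/2}.
\]
Both matrices have trace $\|X\|_*$. If $U$ polarizes $X$ in the sense of \cite{HP}, that is, $U^TU=I_p$ and $XU^T\succeq0$, then $XU^T=|X|_L$.

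\begin{lemma}\label{lem:CS}
For $X\in\R^{n\times p}$, $u\in\R^n$ and $v\in\R^p$ we have
\[
(u^TXv)^2\le (u^T|X|_Lu)\,(v^T|X|_Rv).
\]
\end{lemma}
\begin{proof}
Let $X=\sum_i\sigma_iu_iv_i^T$ be a singular value decomposition. Then $|X|_L=\sum_i\sigma_iu_iu_i^T$ and $|X|_R=\sum_i\sigma_iv_iv_i^T$. Apply the Cauchy--Schwarz inequality to $\sum_i\sigma_i\ip{u}{u_i}\ip{v}{v_i}$.
\end{proof}

\noindent
H\"older's inequality for Schatten norms \cite[Chapter IV]{Bha}, with exponents $4,2,4$, gives
\begin{equation}\label{eq:Holder}
\|L^{1/4}ZR^{1/4}\|_*\le(\tr L)^{1/4}\,\|Z\|\,(\tr R)^{1/4}\qquad\forall L,R\succeq0 .
\end{equation}

\subsection*{Tools from convex geometry}
Let $\cS\subset\R^{n\times p}$ be a subspace of dimension $k$.

\begin{definition}[Distance to $\ell_1$]
An \emph{$\ell_1$-seminorm} on $\cS$ is a function $h(Y)=\int|\varphi(Y)|\,d\mu(\varphi)$, where $\mu$ is a finite, compactly supported measure on the linear functionals on $\cS$. We denote by $c_1(\cS)$ the infimum of all $D$ for which some $\ell_1$-seminorm $h$ satisfies $h\le\|\cdot\|_*\le Dh$ on $\cS$.
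\end{definition}

\noindent
Discretizing $\mu$ shows that $c_1(\cS)$ is the infimal distortion of a linear embedding of $(\cS,\|\cdot\|_*)$ into $\ell_1$. By Talagrand's theorem \cite{Tal}, $O(k\log k)$ coordinates suffice at the cost of a factor $2$. The class of $\ell_1$-seminorms is closed under nonnegative combinations and composition with linear maps. It contains every Euclidean seminorm, as one sees by taking $\mu$ rotation invariant.

We use John's theorem for the ellipsoid of least volume containing the unit ball; see \cite[Chapter 2]{AGM}.

\begin{theorem}[John]\label{th:John}
There is an inner product $(\cdot,\cdot)$ on $\cS$, invariant under all linear isometries of $(\cS,\|\cdot\|_*)$, whose norm satisfies $|Y|\le\|Y\|_*$. Moreover, there is a random $X\in\cS$ with $\|X\|_*=1$ such that
\[
\E\,(X,Y)X=\tfrac1k\,Y\qquad\forall Y\in\cS.
\]
\end{theorem}

\subsection*{Tools from probability}
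Let $g$ be a standard Gaussian vector and let $F$ be $1$-Lipschitz. Then, see \cite{BLM},
\begin{equation}\label{eq:Conc}
\operatorname{Var}F(g)\le1\quad\mbox{and}\quad\Prob\big(F(g)\ge\E F(g)+t\big)\le e^{-t^2/2}\quad\forall t>0.
\end{equation}
For a sum $S$ of independent centered random variables in $[-1,1]$, Bernstein's inequality \cite{BLM} gives
\begin{equation}\label{eq:Bern}
\Prob\big(|S|>\sqrt{2t\operatorname{Var}S}+t\big)\le2e^{-t}\quad\forall t>0 .
\end{equation}
The next lemma is one half of Milman's form of Dvoretzky's theorem \cite[Chapter 5]{AGM}. We include the proof to fix the constants.

\begin{lemma}\label{lem:DM}
Let $K\subset\mathbb B^d$ be compact, convex and symmetric, with support function $\sigma_K$, and let $w:=\E\sigma_K(g)$. If $A\in\R^{m\times d}$ is standard Gaussian and $m\le w^2/150$, then
\[
\Prob\big(AK\supset\tfrac w3\mathbb B^m\big)\ge1-2e^{-w^2/64}.
\]
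\end{lemma}
\begin{proof}
The support function of $AK$ is the seminorm $\psi(u)=\sigma_K(A^Tu)$. Since $\sigma_K$ is $1$-Lipschitz, each unit vector $u$ satisfies $|\psi(u)-w|\le w/4$ except with probability $2e^{-w^2/32}$. The unit sphere of $\R^m$ has a $\frac14$-net with at most $9^m\le e^{w^2/64}$ points. Hence the estimate holds on the whole net with the stated probability. In that case $\max\psi\le\frac54w+\frac14\max\psi$ on the sphere, so $\max\psi\le\frac53w$. It follows that $\min\psi\ge\frac34w-\frac5{12}w=\frac w3$.
\end{proof}

\section{Averaged polarization and the distance to $\ell_1$}\label{sec:Geo}

\noindent
Simultaneously polarizable matrices have nonnegative inner products with one another. Their mean absolute inner product is therefore determined by their barycenter. A general family has no common polarization, but one can polarize each member separately and use the averaged positive parts as weights.

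\begin{definition}\label{def:IP}
Let $X$ be a random matrix in $\R^{n\times p}$ with law $\nu$ and $\|X\|_*\le1$. Set
\[
L:=\tfrac1nI_n+\E|X|_L,\qquad R:=\tfrac1pI_p+\E|X|_R,
\]
and define an inner product, with norm $\|\cdot\|_\nu$, by
\[
\ip{Y}{Z}_\nu:=\ip{L^{-1/4}YR^{-1/4}}{L^{-1/4}ZR^{-1/4}} .
\]
\end{definition}

\noindent
Weights of this form are familiar in quantum information. Part (a) below is a rectangular version of an inequality in Renner's thesis \cite{Ren}, and part (b) reflects the normalization of the pretty good measurement \cite{HW}. Related changes of density for subspaces of Schatten classes appear in \cite{TJ,NPS}.

\begin{proposition}[Averaged polarization]\label{prop:Key}
In the setting of Definition~\ref{def:IP}, the following hold for all $Y\in\R^{n\times p}$:
\begin{itemize}
\item[(a)] $\|Y\|_*^2\le2\|Y\|_\nu^2$;
\item[(b)] $\E|\ip{X}{Y}_\nu|\le\|Y\|_*$;
\item[(c)] $|\ip{X}{Y}_\nu|\le\sqrt{np}\,\|Y\|_{op}$;
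\item[(d)] if $X$ takes values in a subspace $\cS$ of dimension $k$, then $\E\|X\|_\nu^2\le k$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Apply \eqref{eq:Holder} to $Z=L^{-1/4}YR^{-1/4}$ and use $\tr L\le2$ and $\tr R\le2$.
\smallskip

\noindent
(b) The left-hand side is a seminorm in $Y$. By the singular value decomposition it suffices to treat $Y=uv^T$ with unit vectors $u,v$. Put $\tilde u=L^{-1/2}u$ and $\tilde v=R^{-1/2}v$, so that $\ip{X}{Y}_\nu=\tilde u^TX\tilde v$. Lemma~\ref{lem:CS} and the Cauchy--Schwarz inequality give
\[
\E|\tilde u^TX\tilde v|\le\big(\tilde u^T\E|X|_L\,\tilde u\big)^{1/2}\big(\tilde v^T\E|X|_R\,\tilde v\big)^{1/2}\le(\tilde u^TL\tilde u)^{1/2}(\tilde v^TR\tilde v)^{1/2}=1 .
\]

\noindent
(c) We have $|\ip{X}{Y}_\nu|\le\|X\|_*\|L^{-1/2}YR^{-1/2}\|_{op}$, while $L\succeq\frac1nI_n$ and $R\succeq\frac1pI_p$.
\smallskip

\noindent
(d) By (b), the operator $Y\mapsto\E\ip{X}{Y}_\nu X$ on $\cS$ does not increase the nuclear norm. Its eigenvalues therefore have modulus at most one. Its trace is $\E\|X\|_\nu^2$.
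\end{proof}

\noindent
We now come to our first main result.

\begin{theorem}[Distance to $\ell_1$]\label{th:Worst}
Let $\cS\subset\R^{n\times p}$ be a subspace of dimension $k\ge2$. The following hold:
\begin{itemize}
\item[(a)] $c_1(\cS)\le16\sqrt k/\log k$.
\item[(b)] If the linear isometries of $(\cS,\|\cdot\|_*)$ have no common invariant subspace other than $\{0\}$ and $\cS$, then $c_1(\cS)\le(2k)^{1/3}$.
\item[(c)] There is an $\ell_1$-seminorm $h$ such that, for all nonzero $Y\in\cS$,
\[
h(Y)\le\|Y\|_*\le\big(4k\,\kappa(Y)\big)^{1/3}h(Y),\quad\mbox{where }\ \kappa(Y):=\frac{\sqrt{np}\,\|Y\|_{op}}{\|Y\|_*}.
\]
For $n=p$, the number $\kappa(Y)$ is at most the condition number of $Y$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $(\cdot,\cdot)$, $|\cdot|$ and $X$ from Theorem~\ref{th:John}, and let $\nu$ be the law of $X$. Define the operator $\cC$ on $\cS$ by $\ip{Y}{Z}_\nu=k(\cC Y,Z)$. It is self-adjoint and positive definite for $(\cdot,\cdot)$, and Theorem~\ref{th:John} gives $\cC Y=\E\ip{X}{Y}_\nu X$. Consider the $\ell_1$-seminorm $h_0(Y):=\E|\ip{X}{Y}_\nu|$. By Proposition~\ref{prop:Key}(a),(b),
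\begin{equation}\label{eq:Two}
\|\cC Y\|_*\le h_0(Y)\le\|Y\|_*\quad\mbox{and}\quad\|Y\|_*\le\sqrt{2k}\,|\cC^{1/2}Y|\qquad\forall Y\in\cS .
\end{equation}
In particular, the spectrum of $\cC$ lies in $(0,1]$.
\smallskip

\noindent
(a) For a polynomial $r(t)=1-\sum_{j\ge1}a_jt^j$, define the $\ell_1$-seminorm
\[
h_r(Y):=\sqrt{2k}\,|\cC^{1/2}r(\cC)Y|+\sum_{j\ge1}|a_j|\,h_0(\cC^{j-1}Y).
\]
Since $Y=r(\cC)Y+\sum_ja_j\cC^jY$, the estimates \eqref{eq:Two} and $|Y|\le\|Y\|_*$ yield
\begin{equation}\label{eq:Poly}
\|Y\|_*\le h_r(Y)\le\Big(\sqrt{2k}\max_{0\le t\le1}\sqrt t\,|r(t)|+\sum_{j\ge1}|a_j|\Big)\|Y\|_* .
\end{equation}
Let $J$ be the odd integer in $(\frac12\log k-1,\frac12\log k+1]$. Then $J\ge\max\{1,\frac14\log k\}$. Let $T_J$ be the Chebyshev polynomial of degree $J$. It is odd and $|T_J'(0)|=J$, so
\[
r(t):=\frac{T_J(\sqrt t)}{T_J'(0)\sqrt t}
\]
is a polynomial with $r(0)=1$ and $\sqrt t\,|r(t)|\le1/J$ on $[0,1]$. The nonzero coefficients of $T_J$ alternate in sign, so their absolute values sum to $|T_J(\mathrm i)|\le(1+\sqrt2)^J\le\frac52\sqrt k$. Thus \eqref{eq:Poly} gives
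\[
c_1(\cS)\le\frac{\sqrt{2k}+\frac52\sqrt k}{J}\le\frac{16\sqrt k}{\log k}.
\]

\noindent
(b) Let $d\gamma$ be the Haar probability measure on the isometry group. The operator $\int\gamma\,\cC\gamma^{-1}d\gamma$ is self-adjoint and positive definite, and it commutes with every isometry. Its eigenspaces are invariant, so it equals $\lambda\,\mathrm{id}$ for some $\lambda>0$. Averaging \eqref{eq:Two} gives
\[
\lambda\|Y\|_*\le\int h_0(\gamma^{-1}Y)\,d\gamma\le\|Y\|_*\quad\mbox{and}\quad|Y|^2\le\|Y\|_*^2\le2k\lambda|Y|^2 .
\]
Hence $c_1(\cS)\le\min\{1/\lambda,\sqrt{2k\lambda}\}\le(2k)^{1/3}$.
\smallskip

\noindent
(c) By Theorem~\ref{th:John} and Proposition~\ref{prop:Key}(c),
\[
k|\cC Y|^2=\E\ip{X}{Y}_\nu^2\le\kappa(Y)\,\|Y\|_*\,h_0(Y).
\]
Together with \eqref{eq:Two}, this implies
\[
\|Y\|_*^4\le4k^2(\cC Y,Y)^2\le4k^2|\cC Y|^2|Y|^2\le4k\,\kappa(Y)\,\|Y\|_*\,h_0(Y)|Y|^2 .
\]
Set $h(Y):=\frac13h_0(Y)+\frac23|Y|$. Then $h\le\|\cdot\|_*$, and $h_0(Y)|Y|^2\le h(Y)^3$ by the arithmetic-geometric mean inequality.
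\end{proof}

\subsection{The sharp bound on Gaussian average}
If the $\ell_1$-seminorm is only required to be large on average, we can identify the exact order.

\begin{theorem}[Gaussian average]\label{th:Gauss}
Let $\cS\subset\R^{n\times p}$ be a subspace of dimension $k$, and let $G$ be any nondegenerate centered Gaussian vector in $\cS$. Then there is an $\ell_1$-seminorm $h$ with $h\le\|\cdot\|_*$ on $\cS$ and
\[
\E\|G\|_*\le\sqrt\pi\,k^{1/4}\,\E h(G).
\]
\end{theorem}
\begin{proof}
In this proof $(\cdot,\cdot)$ and $|\cdot|$ denote the Euclidean structure on $\cS$ for which $G$ is standard, and $E_1,\dots,E_k$ is an orthonormal basis. Put $\beta:=\sqrt2\,k^{1/4}/\E\|G\|_*$.

Let $X$ have an arbitrary law $\nu$ on the nuclear norm unit sphere of $\cS$. We claim that
\[
\alpha:=\min_{|F|=1}\E|(F,X)|\le\beta .
\]
Define the positive definite operator $\cQ$ on $\cS$ by $\ip{Y}{Z}_\nu=(\cQ Y,Z)$. Proposition~\ref{prop:Key}(b) gives $\alpha|\cQ Y|\le\E|(\cQ Y,X)|\le\|Y\|_*$ for each fixed $Y\in\cS$. Integrating over $Y$ with respect to $\nu$ and using Jensen's inequality, we obtain
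\[
1\ge\alpha\,\E|\cQ X|\ge\alpha\Big(\sum_{j=1}^k\big(\E|(\cQ E_j,X)|\big)^2\Big)^{1/2}\ge\alpha^2(\tr\cQ^2)^{1/2}\ge\frac{\alpha^2\tr\cQ}{\sqrt k}.
\]
On the other hand, $(\E\|G\|_*)^2\le2\,\E\|G\|_\nu^2=2\tr\cQ$ by Proposition~\ref{prop:Key}(a). This proves the claim.

Now apply the minimax theorem to the continuous payoff $|(F,X)|$ on the product of the two compact spheres. It yields a random $F$ with $|F|=1$ such that $\E|(F,Y)|\le\beta\|Y\|_*$ for all $Y\in\cS$. The seminorm $h(Y):=\beta^{-1}\E|(F,Y)|$ satisfies $h\le\|\cdot\|_*$ and $\E h(G)=\beta^{-1}\sqrt{2/\pi}$, as required.
\end{proof}

\noindent
The classical example \cite{GL,Pis} shows that $k^{1/4}$ cannot be improved.

\begin{example}
Let $\cS=\R^{n\times n}$, so that $k=n^2$. Let $G\in\R^{n\times n}$ and $u,v\in\R^n$ be independent and standard Gaussian. For every matrix $F$,
\[
\E|u^TFv|=\sqrt{2/\pi}\;\E\|Fv\|\ge\tfrac2\pi\|F\|=\sqrt{2/\pi}\;\E|\ip{F}{G}| .
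\]
Hence every $\ell_1$-seminorm $h\le\|\cdot\|_*$ satisfies $\E h(G)\le\sqrt{\pi/2}\,\E h(uv^T)\le\sqrt{\pi/2}\,n$. Since $\E\|G\|^2=n^2$ and $\E\tr(G^TG)^2\le3n^3$, H\"older's inequality gives $\E\|G\|_*\ge n^{3/2}/\sqrt3$. Thus $\E\|G\|_*\ge\frac13k^{1/4}\,\E h(G)$.
\end{example}

\section{Unique solutions in lifted nuclear norm minimization}\label{sec:Rec}

\begin{definition}[Lifted nuclear norm]
A \emph{lifted nuclear norm with $k$ variables} is a norm on $\R^d$ of the form
\[
f(z)=\min\{\|X\|_*\;:\;X\in\cS,\ \cP(X)=z\},
\]
where $\cS\subset\R^{n\times p}$ is a subspace of dimension $k$ and $\cP:\cS\to\R^d$ is linear and surjective. The integers $n$ and $p$ are arbitrary.
\end{definition}

\noindent
Note that $k\ge d$. With this notation, problem \eqref{eq:Lift} reads
\begin{equation}\label{eq:BP}
\min_{z\in\R^d}f(z)\st Az=b .
\end{equation}
Block-diagonal matrices show that every norm $\sum_j\|\cL_j(z)\|_*$, with linear maps $\cL_j$, is a lifted nuclear norm with $d$ variables, whatever the number and size of the blocks. In the same way, the sum and the infimal convolution of lifted nuclear norms with $k_1$ and $k_2$ variables are lifted nuclear norms with at most $k_1+k_2$ variables. An atomic norm \cite{CRPW} with $k$ pairs of opposite atoms has $k$ variables.

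For $\tau>0$, we call $x_1,\dots,x_M\in\R^d$ \emph{$\tau$-incoherent} if they are unit vectors and $|\ip{x_i}{x_j}|\le\tau$ for $i\ne j$. Incoherence enters through the following lemma. The use of pairwise overlaps to bound a second moment is also the basis of the low-degree method \cite{KWB}.

\begin{lemma}\label{lem:Core}
Let $f$ be a lifted nuclear norm on $\R^d$ with $k$ variables. Let $x_1,\dots,x_M$ be $\tau$-incoherent with $M\ge k/\tau$, let $f(z_i)\le1$ for $i=1,\dots,M$, and set $B:=\frac1M\sum_iz_ix_i^T$. Then there is a matrix $H\succeq0$ such that
\[
\tr H\le4\tau\quad\mbox{and}\quad f(Bv)^2\le v^THv\quad\forall v\in\R^d .
\]
\end{lemma}
\begin{proof}
Choose $X_i\in\cS$ with $\cP(X_i)=z_i$ and $\|X_i\|_*\le1$. Let $\nu$ be the law of $X_i$ for a uniformly random index $i$, and put
\[
H:=\frac2{M^2}\sum_{i,j}\ip{X_i}{X_j}_\nu\,x_ix_j^T .
\]
The matrix $Y=\frac1M\sum_i\ip{x_i}{v}X_i$ lies in $\cS$ and satisfies $\cP(Y)=Bv$. By Proposition~\ref{prop:Key}(a), $f(Bv)^2\le\|Y\|_*^2\le2\|Y\|_\nu^2=v^THv$. By parts (d) and (b) of the same proposition,
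\[
\tr H\le\frac2{M^2}\sum_i\|X_i\|_\nu^2+\frac{2\tau}{M^2}\sum_{i\ne j}|\ip{X_i}{X_j}_\nu|\le\frac{2k}M+2\tau\le4\tau. \qedhere
\]
\end{proof}

\noindent
We now present our second main result. For $\eta=1$ its conclusion is that $x_i$ does not solve \eqref{eq:BP}. For small $\eta$ it says that no solution is much closer to $x_i$ than the zero vector is.

\begin{theorem}[Coherence barrier]\label{th:Barrier}
Let $f$ be a lifted nuclear norm on $\R^d$ with $k$ variables, let $x_1,\dots,x_M$ be $\tau$-incoherent, and let $\eta\in(0,1]$. There is a set $I$ of at most $\lceil k/\tau\rceil$ indices with the following property. Let $i\notin I$, let $A\in\R^{m\times d}$ be standard Gaussian, and assume that
\[
1\le m\le\frac{\eta^2}{2000\,\tau}.
\]
Then, with probability at least $1-3\exp(-\eta^2/(1000\tau))$, every solution $\hat x$ of \eqref{eq:BP} with $b=Ax_i$ satisfies $\|\hat x-x_i\|>1-\eta$.
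\end{theorem}
\begin{proof}
Put $M_0:=\lceil k/\tau\rceil$. We may assume that $M>M_0$. For each $j$, let $z_j$ minimize $f$ over the ball $\{z:\|z-x_j\|\le1-\eta\}$. Then
\[
\ip{z_j}{x_j}\ge\eta,\qquad\|z_j\|\le2,\qquad f(z_j)>0 .
\]
Let $I$ consist of $M_0$ indices with the smallest values $f(z_j)$. After rescaling $f$ we have $\max_{j\in I}f(z_j)=1$. Consequently, for $i\notin I$,
\begin{equation}\label{eq:Far}
f(z)<1\quad\Longrightarrow\quad\|z-x_i\|>1-\eta .
\end{equation}

We first show that $K:=\{z:f(z)\le1\}\cap\mathbb B^d$ has large Gaussian width. Let $B:=\frac1{M_0}\sum_{j\in I}z_jx_j^T$, and let $g\in\R^d$ be standard Gaussian. Lemma~\ref{lem:Core} gives $\E f(Bg)^2\le4\tau$. Moreover,
\[
\E\|Bg\|^2=\frac1{M_0^2}\sum_{j,l\in I}\ip{z_j}{z_l}\ip{x_j}{x_l}\le4\Big(\frac1{M_0}+\tau\Big)\le8\tau .
\]
The gauge of $K$ is $\max\{f,\|\cdot\|\}$. Hence, by the Cauchy--Schwarz inequality,
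\[
\eta\le\tr B=\E\ip{Bg}{g}\le\E\big[\max\{f(Bg),\|Bg\|\}\,\sigma_K(g)\big]\le\sqrt{12\tau}\,\big(\E\sigma_K(g)^2\big)^{1/2}.
\]
Let $w:=\E\sigma_K(g)$. Using the variance bound in \eqref{eq:Conc} and $\eta^2/\tau\ge2000m$, we find
\begin{equation}\label{eq:Width}
w^2\ge\frac{\eta^2}{12\tau}-1\ge\frac{\eta^2}{13\tau}\ge150m .
\end{equation}

By Lemma~\ref{lem:DM}, we have $AK\supset\frac w3\mathbb B^m$ except with probability $2e^{-w^2/64}$. The vector $b=Ax_i$ is standard Gaussian and $\E\|b\|\le\sqrt m\le w/12$. By \eqref{eq:Conc}, we thus have $\|b\|<w/3$ except with probability $e^{-w^2/32}$. When both events occur, there is $z$ with $Az=b$ and $f(z)\le3\|b\|/w<1$. Every solution then has $f(\hat x)<1$, and \eqref{eq:Far} applies. The bound on the probability follows from \eqref{eq:Width}.
\end{proof}

\noindent
An immediate consequence is the following restriction on the set of all recoverable signals.

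\begin{corollary}\label{cor:Dict}
Let $f$ be a lifted nuclear norm on $\R^d$ with $k$ variables, and let $A\in\R^{m\times d}$ be standard Gaussian. There is a set $\mathcal D$ of at most $2000\,km$ unit vectors with the following property. If a unit vector $x$ solves \eqref{eq:BP} for $b=Ax$ with probability at least $1/2$, then $|\ip{x}{y}|>1/(2000m)$ for some $y\in\mathcal D$.
\end{corollary}
\begin{proof}
Let $\tau=1/(2000m)$ and $\eta=1$. Since $3e^{-2m}<1/2$, Theorem~\ref{th:Barrier} shows that every $\tau$-incoherent family of such vectors $x$ has at most $2000\,km$ members. Let $\mathcal D$ be a maximal family.
\end{proof}

\subsection{Sampling entries}
For exact recovery of sign vectors, the same barrier holds in completion problems.

\begin{theorem}[Completion]\label{th:Entries}
Let $f$ be a lifted nuclear norm on $\R^d$ with $k$ variables, and let $x_1,\dots,x_M\in\{\pm d^{-1/2}\}^d$ be $\tau$-incoherent. Choose $x$ uniformly among these vectors. Independently, let $A$ select $m\ge1$ coordinates, drawn uniformly with replacement. Then
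\[
\Prob\big(x\mbox{ solves \eqref{eq:BP} for }b=Ax\big)\le\frac{2\lceil k/\tau\rceil}{M}+40\,m\tau .
\]
\end{theorem}
\begin{proof}
Put $M_0:=\lceil k/\tau\rceil$. We may assume that $M\ge2M_0$ and $40m\tau<1$. Multiply $A$ by $\sqrt d$, so that its rows $a_1,\dots,a_m$ satisfy $\E a_la_l^T=I_d$ and $\ip{a_l}{x_j}^2=1$. Let $I$ consist of $M_0$ indices with the smallest values $f(x_j)$, and let $J$ be its complement. Rescale $f$ so that $\max_{j\in I}f(x_j)=1$. For $T\in\{I,J\}$ set
\[
\Sigma_T:=\frac1{|T|}\sum_{j\in T}x_jx_j^T,\qquad\Gamma_T:=A\Sigma_TA^T .
\]

By incoherence, $\|\Sigma_T\|^2\le\tau^2+1/M_0$. As $\tr\Sigma_T=1$ and $M_0\ge d/\tau$, this implies $1/d\le\tau^2+\tau/d$. Since $\tau<1/2$, we get $1/d\le2\tau^2$ and then $1/M_0\le\tau/d\le\tau^2$. Hence $\|\Sigma_T\|^2\le2\tau^2$.

The matrix $\Gamma_T$ has unit diagonal, and each off-diagonal entry has second moment $\|\Sigma_T\|^2$. Thus $\E\|\Gamma_T-I_m\|^2\le2m^2\tau^2$. By Markov's inequality, the event
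\[
\Omega:=\big\{\|\Gamma_I-I_m\|_{op}\le\tfrac12\ \mbox{ and }\ \|\Gamma_J-I_m\|_{op}\le\tfrac12\big\}
\]
fails with probability at most $16m^2\tau^2$.

The index of $x$ lies in $I$ with probability $M_0/M$. Condition on its lying in $J$, so that $f(x)\ge1$. On $\Omega$ define
\[
v:=\Gamma_I^{-1}Ax,\qquad z:=\Sigma_IA^Tv .
\]
Then $Az=Ax$. Lemma~\ref{lem:Core}, applied with $z_j=x_j$ for $j\in I$, gives $f(z)^2\le v^TAHA^Tv$, where $H$ does not depend on $A$ or $x$. For fixed $A$ in $\Omega$, the mean of $vv^T$ is $\Gamma_I^{-1}\Gamma_J\Gamma_I^{-1}\preceq6I_m$. Therefore
\[
\E\big[f(z)^2\mathbf 1_\Omega\big]\le6\,\E\tr(AHA^T)=6m\tr H\le24\,m\tau .
\]
If $\Omega$ occurs and $x$ is a solution, then $f(z)\ge1$, which has probability at most $24m\tau$. Altogether, $x$ is a solution with probability at most $M_0/M+16m^2\tau^2+24m\tau$.
\end{proof}

\subsection{Tensors and sparse rank-one matrices}
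Fix integers $N\ge2$, $1\le s\le N$ and $q\ge1$, and fix $s$ disjoint blocks of $\lfloor N/s\rfloor$ coordinates in $\R^N$. Let $u\in\R^N$ be the random unit vector with one entry $\pm s^{-1/2}$ in each block, all positions and signs being uniform and independent. With independent copies $u_1,\dots,u_q$ of $u$, consider the signal
\begin{equation}\label{eq:Model}
x=u_1\otimes\dots\otimes u_q\in\R^d,\qquad d=N^q .
\end{equation}
For $q=2$ this is a sparse rank-one matrix. For $s=N$ it is a normalized rank-one sign tensor.

\begin{corollary}\label{cor:Tensor}
Let $f$ be a lifted nuclear norm on $\R^{N^q}$ with $k$ variables, let $x$ be as in \eqref{eq:Model}, let $A$ be independent of $x$, and let $b=Ax$. Set
\[
\tau:=\left(\sqrt{\frac{32\log k}{N}}+\frac{8\log k}{s}\right)^{q}.
\]
The following hold:
\begin{itemize}
\item[(a)] Let $A$ be standard Gaussian, $\eta\in(0,1]$ and $1\le m\le\eta^2/(2000\tau)$. Then \eqref{eq:BP} has a solution within distance $1-\eta$ of $x$ with probability at most $2/k+3\exp(-\eta^2/(1000\tau))$.
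\item[(b)] Let $s=N$, and let $A$ select $m\ge1$ entries uniformly with replacement. Then $x$ solves \eqref{eq:BP} with probability at most $3/k+40m\tau$.
\end{itemize}
\end{corollary}
\begin{proof}
For independent copies $u,u'$, the quantity $s\ip{u}{u'}$ is a sum of $s$ independent symmetric variables in $\{0,\pm1\}$. Its variance is $s/\lfloor N/s\rfloor\le2s^2/N$. By \eqref{eq:Bern} with $t=8\log k$, we have $|\ip{u}{u'}|\le\tau^{1/q}$ except with probability $2k^{-8}$.

Draw $M=k^3$ independent copies of $x$. Since $q\le N^q\le k$, they fail to be $\tau$-incoherent with probability at most $qk^6k^{-8}\le1/k$. A uniformly chosen one of them has the law of $x$. Finally, $\tau\ge N^{-q/2}\ge k^{-1/2}$, so $\lceil k/\tau\rceil/M\le1/k$. Now condition on the $M$ copies and apply Theorems~\ref{th:Barrier} and~\ref{th:Entries}.
\end{proof}

\noindent
Some comments on sharpness are in order. Let $q$ be fixed.

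If $k$ is polynomial in $N$, part (a) requires $\min\{N^{q/2},s^q\}$ measurements up to powers of $\log N$. For even $q$ this is attained with $k=d$. Indeed, by \cite{CRPW}, the $\ell_1$-norm recovers $x$ from $O(s^q\log N)$ Gaussian measurements, and the nuclear norm of the $N^{q/2}\times N^{q/2}$ unfolding does so from $O(N^{q/2})$. In particular, the order $1/\tau$ in Theorem~\ref{th:Barrier} is optimal up to logarithmic factors.

Now let $s=N$ be large and $0<\varepsilon\le q/2$. By the corollary, exact recovery with probability $1/2$ from $N^{q/2-\varepsilon}$ Gaussian measurements or entries requires
\[
k\ge\exp\big(cN^{2\varepsilon/q}\big)
\]
variables, where $c>0$ depends only on $q$.

Some dependence on $k$ is necessary. Suppose that $s$ divides $N$, and let $K_0$ be the convex hull of the at most $(2N/s)^{qs}$ signals \eqref{eq:Model}. Its gauge is a lifted nuclear norm with exponentially many variables. By the low $M^*$-estimate \cite[Chapter 7]{AGM}, $O(qs\log(2N/s))$ Gaussian measurements determine every point of $K_0$ to any fixed accuracy, with high probability.

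\subsection{Other minimization problems}
The barrier extends to regularized least squares and to norms that are comparable to a lifted nuclear norm. For instance, the maximum of $\Lambda$ lifted nuclear norms lies between their average and $\Lambda$ times their average.

\begin{corollary}\label{cor:Other}
In the setting of Theorem~\ref{th:Barrier}, let $\tilde f$ be a norm with $f\le\tilde f\le\Lambda f$. Let $i\notin I$, $b=Ax_i$ and $1\le m\le\eta^2/(2000\Lambda^2\tau)$. With probability at least $1-3\exp(-\eta^2/(1000\Lambda^2\tau))$, every solution $\hat x$ of any of the problems
\[
\min_{Az=b}\tilde f(z)\qquad\mbox{and}\qquad\min_{z}\ \tfrac12\|Az-b\|^2+\lambda\tilde f(z)\quad(\lambda>0)
\]
satisfies $\|\hat x-x_i\|>1-\eta$.
\end{corollary}
\begin{proof}
Keep the notation of the proof of Theorem~\ref{th:Barrier}, rescaling $\tilde f$ along with $f$. By \eqref{eq:Width} we now have $w^2\ge\eta^2/(13\tau)\ge150\Lambda^2m$. As before, $AK\supset\frac w3\mathbb B^m$ and $\|b\|<w/(3\Lambda)$ hold with the stated probability.

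Every solution $\hat x$ minimizes $\tilde f$ over $\{z:Az=A\hat x\}$ and satisfies $\|A\hat x\|\le\|b\|$. For the regularized problem, the latter follows by differentiating the objective at $t\hat x$ in $t=1$, which gives $\|A\hat x\|^2\le\ip{b}{A\hat x}$. Hence there is $z$ with $Az=A\hat x$ and $f(z)<1/\Lambda$. It follows that $f(\hat x)\le\tilde f(\hat x)\le\tilde f(z)<1$, and \eqref{eq:Far} applies.
\end{proof}

\noindent
In contrast, linear lifts cannot be replaced by affine ones, because an affine lift can map any polytope into a flat of the nuclear norm sphere.

\begin{example}\label{ex:Flat}
Write the polytope $K_0$ above as $\{z:|\ip{v_j}{z}|\le1,\ j=1,\dots,r\}$. Let $X(z)$ be the $2r\times2r$ diagonal matrix with entries $1\pm\ip{v_j}{z}$. Then $\|X(z)\|_*\ge\tr X(z)=2r$. Equality holds exactly when the identity polarizes $X(z)$, that is, when $z\in K_0$. For $x\in K_0$, the minimizers of $\|X(z)\|_*$ subject to $Az=Ax$ are thus the feasible points of $K_0$. This formulation has only $d$ variables, yet it recovers the signals \eqref{eq:Model} to any fixed accuracy from $O(qs\log(2N/s))$ Gaussian measurements. A barrier for affine lifts must therefore involve the size of the matrices.
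\end{example}

\section{Final remarks}\label{sec:Final}

\noindent
Starting from an inner product built from averaged polar decompositions, we bounded the distance of the nuclear norm to $\ell_1$ in terms of the dimension of the subspace alone. The same inner product gave lower bounds on the number of measurements for every linearly lifted nuclear norm minimization problem.

Three questions remain. The first is the true order of the largest $c_1(\cS)$, which lies between $k^{1/4}$ and $\sqrt k/\log k$. The second concerns odd $q$, where our lower bound $N^{q/2}$ (up to logarithmic factors) is below the order $N^{\lceil q/2\rceil}$ achieved by unfolding. The third is whether a coherence barrier holds for affine lifts, or for general semidefinite programs, of polynomial size. Our results do not cover these. In particular, they give no lower bound for the sum-of-squares hierarchy.

\end{document}
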